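# Entropic vector quantile regression: How much does the rank reveal about the covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector quantile regression (VQR) attaches to each observation a rank $U$, subject only to the mean-independence constraint $\mathbb E[X\mid U]=\mathbb E[X]$ on the covariates $X$. For Gaussian data, Kato and Wang showed that entropic VQR nevertheless makes $U$ and $X$ independent. We ask how large the mutual information $I(U;X)$ can be for other data. First, for every reference measure and regularization level, we bound it by the Kullback–Leibler distance from the data to any linear model with log-concave errors, and we show that this property characterizes log-concavity. Second, we determine the worst case over log-concave data up to a factor of five. Third, for continuous covariates and responses with lighter than Gaussian tails, we prove that any positive regularization destroys independence outside linear location models. Finally, for the Gaussian reference measure, we find the worst case exactly: it is the information bottleneck curve of the Kato–Wang coupling.

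## 1. Introduction

### 1.1. Overview

Vector quantile regression [CCG16] extends linear quantile regression [KB78] to a response $Y\in\mathbb R^{d_y}$. It couples the data $(X,Y)\sim\nu$, where $X\in\mathbb R^{d_x}$ is centered, with a rank $U$ that has a prescribed law $\mu$ on $\mathbb R^{d_y}$. With a regularization parameter $\varepsilon\ge0$, the problem is

$$
\mathsf T^\varepsilon(\mu,\nu):=\inf\Big\{\tfrac12\mathbb E\|U-Y\|^2+\varepsilon I(U;X,Y):\ U\sim\mu,\ (X,Y)\sim\nu,\ \mathbb E[X\mid U]=0\Big\},\tag{1.1}
$$

where $I$ denotes mutual information. The case $\varepsilon>0$ is *entropic VQR* [CCDG22, KW26a].

A conditional rank ought to be independent of the covariates, since this is what gives quantile regions their nominal conditional probability. Problem (1.1) asks for much less, as it fixes only the mean of $X$ given $U$. Independence is recovered when $\varepsilon=0$ and the conditional vector quantile is exactly affine in $x$ [CCG16]. Kato and Wang [KW26a] found that it is also recovered for every $\varepsilon>0$ when $\mu$ and $\nu$ are Gaussian. The reason is that their solution is jointly Gaussian, and this gives no information about data that are only close to Gaussian.

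We therefore study

$$
\mathsf I^\varepsilon(\mu,\nu):=I(U;X)\quad\text{at the solution of (1.1)}.
$$

How large can it be, and when does it vanish? One might expect $I(U;X)\le I(Y;X)$. However, the rank depends on $X$ as well as on $Y$, and Proposition 2.1 gives data with $I(Y;X)=\log2$ and $\mathsf I^\varepsilon\to\infty$ as $\varepsilon\to0$.

Our first result is that a bound of this type does hold once log-concavity is brought in. For every matrix $B$ and every log-concave density $q$,

$$
\mathsf I^\varepsilon(\mu,\nu)\le\mathsf{KL}\big(\mathrm{Law}(X,Y-B^\top X)\,\big\|\,\mathrm{Law}(X)\otimes q\big).\tag{1.2}
$$

The right-hand side involves neither $\mu$ nor $\varepsilon$, and there is no dimensional constant. The data need not be log-concave or satisfy any model. Moreover, the log-concave densities are the only $q$ for which (1.2) always holds. A more general form of the inequality shows that the worst case over log-concave $\nu$ has order $m\log(ed_x/m)$, where $m=\min(d_x,d_y)$.

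Our second result concerns exact independence. Suppose that the covariates are not confined to a lattice and that the response has lighter than Gaussian tails. Then, for any single $\varepsilon>0$, independence forces a linear location model. Thus regularization creates dependence even in heteroscedastic models that unregularized VQR fits perfectly. Gaussian tails are the borderline for this statement.

Finally, for $\mu=\mathcal N(0,\mathrm{Id})$ we determine the worst case exactly. Fix the covariance $\Sigma$ of the least squares residual and the KL distance $\Delta$ from the Gaussian linear model. When $d_y=1$,

$$
\max_\nu\mathsf I^\varepsilon(\mu,\nu)=-\tfrac12\log\big(1-r+re^{-2\Delta}\big),\qquad r=\frac{\lambda}{\lambda+\varepsilon},\qquad \lambda=\sqrt{\Sigma+\varepsilon^2/4}-\frac\varepsilon2 .
$$

Here $\lambda$ is the cross-covariance in the Gaussian solution of [KW26a], whose independence property is the case $\Delta=0$. Theorem 3.1 gives the formula in every dimension.

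### 1.2. Related literature

Misspecified scalar quantile regression is interpreted as a weighted approximation of the conditional quantile in [ACF06]. For misspecified VQR, [CCG17] gives a representation with a mean-independent rank. Duality for the entropic problem is developed in [CMS25, KW26a], and algorithms in [CCDG22, KW26b]. We know of no earlier bound on the mutual information between the rank and the covariates, and no characterization of independence for $\varepsilon>0$.

Our tools are classical. The proof of (1.2) combines Prékopa's theorem [Pre73] with the softmax form of the discrete solution, which appears in [CCDG22]. The Prékopa–Leindler inequality is applied to softmax weights, for a different purpose, in [SU26]. The bound for log-concave data uses entropy comparisons of the kind found in [CZ94, BM11]. The use of Hadamard factorization follows the theory of decompositions of probability laws [LO77].

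The curve in Theorem 3.1 is the Gaussian information bottleneck curve [CGTW05]. In that problem the underlying pair is Gaussian and the three variables form a Markov chain; neither property holds for a general solution of (1.1). Without covariates, covariance identities for entropic potentials are exploited in [CP23], and entropy power is studied along entropic interpolations in [Rip19, Tam20]. The step particular to VQR is that mean independence bounds the Fisher information of the rank by its value for Gaussian data.

### 1.3. Organization

Section 2 states the results for general reference measures, and Section 3 treats the Gaussian reference. Their proofs are given in Sections 4 and 5.

### 1.4. Notation

We write $\kappa$ for the law of $X$ and $\nu_x$ for the law of $Y$ given $X=x$. Differential entropy is $\mathsf h$, Shannon entropy is $H$, and $\preceq$ is the positive semidefinite order. For a probability measure $P$ and a finite measure $Q$, we set $\mathsf{KL}(P\|Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $+\infty$ otherwise. Densities are identified with their measures. The chain rule, data processing and weak lower semicontinuity of mutual information are used freely [PW25].

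## 2. Information bounds for entropic VQR

### 2.1. Setting

Throughout, $\mu$ and $\nu$ have finite second moments and $\mathbb E[X]=0$. For $\varepsilon>0$ we use three results of [KW26a].

- **(K1)** (Proposition 2.1 there.) Problem (1.1) has a unique solution $\pi^\varepsilon$.
- **(K2)** (Lemma 2.1 and Theorem 2.1 there.) If $\mathbb E[XX^\top]$ is invertible and $\mathbb E e^{t\|X\|}<\infty$ for all $t$, then there are $\varphi\in L^1(\mu)$, $b\in L^1(\mu;\mathbb R^{d_x})$ and $\psi\in L^1(\nu)$ with
$$
\frac{d\pi^\varepsilon}{d(\mu\otimes\nu)}(u,x,y)=\exp\big(\langle u,y\rangle/\varepsilon-\varphi(u)-\langle b(u),x\rangle-\psi(x,y)\big).\tag{2.1}
$$
- **(K3)** (Proposition 2.4 there.) A feasible coupling of the form (2.1), with integrable $\varphi,b,\psi$, is optimal.

For $\varepsilon=0$ the information term in (1.1) is omitted. Whenever we write $\mathsf I^0$, we assume that $\nu_x$ is absolutely continuous for $\kappa$-a.e. $x$. The solution is then unique by Lemma 4.2.

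On the feasible set, the transport cost is a constant minus $\mathbb E\langle U,Y\rangle$, and $\mathbb E[UX^\top]=0$. This gives two invariances. Replacing $Y$ by $Y-a-B^\top X$ does not change $\mathsf I^\varepsilon$. Multiplying $U$ or $Y$ by $t>0$ has the same effect on $\mathsf I^\varepsilon$ as replacing $\varepsilon$ by $\varepsilon/t$.

We begin with the failure of the naive bound.

**Proposition 2.1.** *Let $X\sim\mathrm{Unif}[-1,1]$, $Y=\operatorname{sign}X$ and $\mu=\mathrm{Unif}[0,1]$. Then $I(X;Y)=\log 2$, but $\mathsf I^\varepsilon(\mu,\nu)\to\infty$ as $\varepsilon\to0$.*

### 2.2. The information inequality

**Theorem 2.1 (Information inequality).** *Let $w:\mathbb R^{d_x+d_y}\to[0,\infty)$ be Borel and log-concave, with $\int w(0,y)\,dy=1$ and $\sup_x\int w(x,y)\,dy<\infty$. Then, for every $\mu$ and every $\varepsilon\ge0$,*

$$
\mathsf I^\varepsilon(\mu,\nu)\le\mathsf D_w(\nu):=\mathsf{KL}\big(\nu\,\big\|\,w(x,y)\,d\kappa(x)\,dy\big).
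$$

*In particular, the choice $w(x,y)=q(y-B^\top x)$ gives (1.2).*

**Remark 2.1.** (i) The inequality is sharp. Suppose that $\mu$ is absolutely continuous, $Y$ has a log-concave density $q$, and $\mathbb E[X\mid Y]=0$. The Brenier map $T$ from $q$ to $\mu$ is a.e. invertible [Bre91]. The rank $U=T(Y)$ is feasible, and it minimizes the transport cost even without the constraint. Hence

$$
\mathsf I^0(\mu,\nu)=I(X;Y)=\mathsf{KL}(\nu\,\|\,\kappa\otimes q).\tag{2.2}
$$

(ii) By Pinsker's inequality, every Borel set $A$ satisfies

$$
\mathbb E\big[(\mathbb P(U\in A\mid X)-\mu(A))^2\big]\le\mathsf D_w(\nu)/2 .
$$

For $d_y=1$, $\varepsilon=0$ and $\mu=\tau\delta_0+(1-\tau)\delta_1$, problem (1.1) is the dual of Koenker–Bassett regression at level $\tau$ [CCG17]. So this also bounds the conditional coverage error of ordinary quantile regression under misspecification.

No larger class of error densities is admissible.

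**Theorem 2.2 (Necessity of log-concavity).** *Fix $\varepsilon\ge0$ and a probability density $q$ on $\mathbb R^{d_y}$ with finite second moment. Suppose that $\mathsf I^\varepsilon(\mu,\nu)\le\mathsf{KL}(\nu\|\kappa\otimes q)$ whenever $\mu$ is finitely supported, $X$ takes values in $\{-1,0,1\}$, and $\nu\ll\kappa\otimes q$. Then $q$ has a log-concave version.*

### 2.3. Log-concave data

When $\nu$ is log-concave, a suitable $w$ in Theorem 2.1 gives a bound that depends only on the dimensions.

**Theorem 2.3.** *Let $m=\min(d_x,d_y)$ and $\varepsilon\ge0$. The supremum of $\mathsf I^\varepsilon(\mu,\nu)$ over all $\nu$ with a log-concave density satisfies*

$$
\frac m2\log\Big(1+\Big\lfloor\frac{d_x}m\Big\rfloor\Big)\le\sup_\nu\mathsf I^\varepsilon(\mu,\nu)\le m\log\frac{e\,d_x}{m}.
$$

*The upper bound holds for every $\mu$, and the lower bound for every absolutely continuous $\mu$.*

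The ratio of the two bounds is at most $2+2/\log2<5$. We do not determine the exact constant. For a scalar response, the worst case grows only logarithmically in the number of covariates.

### 2.4. Exact independence

**Assumption 2.1.**

1. $\mu$ is absolutely continuous.
2. $\mathbb Ee^{t\|X\|}<\infty$ for all $t$, and there is no pair $(a,v)$ with $v\ne0$ such that $a+\langle v,X\rangle\in\mathbb Z$ a.s.
3. For $\kappa$-a.e. $x$, $\int e^{t\|y\|^2}d\nu_x(y)<\infty$ for all $t$.

Conditions 2 and 3 hold, for instance, if the data are bounded and $X$ has a density.

**Theorem 2.4 (Rigidity).** *Let Assumption 2.1 hold and fix $\varepsilon>0$. Then $\mathsf I^\varepsilon(\mu,\nu)=0$ if and only if $Y-B^\top X$ is independent of $X$ for some matrix $B$.*

**Remark 2.2.** (i) Let $X,\xi$ be independent with law $\mu=\mathrm{Unif}[-1,1]$, and let $Y=(2+X)\xi$. The linear quantile model is correct, so $\mathsf I^0=0$ [CCG16]. Yet $\mathsf I^\varepsilon>0$ for every $\varepsilon>0$.

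(ii) Condition 3 cannot be relaxed to Gaussian tails. Take independent $X\sim\mathrm{Unif}[-1,1]$ and $U,G\sim\mathcal N(0,1)$, and set $Y=(2+X)U+\sqrt{\varepsilon(2+X)}\,G$. This coupling has the form (2.1) with $\varphi(u)=2b(u)=u^2/\varepsilon$. By (K3), $\mathsf I^\varepsilon=0$, although the model is heteroscedastic.

(iii) The lattice condition cannot be dropped. Take $X$ uniform on $\{-1,0,1\}$ and independent of $U$. Given $(U,X)$, let $Y$ be binomial with $1+X$ trials and success probability $(1+e^{-U/\varepsilon})^{-1}$. Then (2.1) holds with $\varphi(u)=b(u)=\log(1+e^{u/\varepsilon})$, so again $\mathsf I^\varepsilon=0$.

## 3. Gaussian reference

Let $\mu=\mathcal N(0,\mathrm{Id})$ and $\varepsilon>0$. Let $\xi=Y-\mathbb E[Y]-B^\top X$ be the least squares residual, and assume that $\Sigma:=\mathrm{Cov}(\xi)$ is invertible. We measure the distance from the Gaussian linear model by

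$$
\Delta:=\mathsf{KL}\big(\mathrm{Law}(X,\xi)\,\big\|\,\kappa\otimes\mathcal N(0,\Sigma)\big)=\tfrac12\log\det(2\pi e\Sigma)-\mathsf h(Y\mid X)\in[0,\infty].
$$

For Gaussian data, [KW26a, Theorem 3.1] identifies the optimal cross-covariance of $U$ and $Y$ as

$$
\Lambda_\varepsilon:=\big(\Sigma+\tfrac{\varepsilon^2}4\mathrm{Id}\big)^{1/2}-\tfrac\varepsilon2\mathrm{Id}.
$$

Let $\lambda_i$ be its eigenvalues. The numbers $r_i:=\lambda_i/(\lambda_i+\varepsilon)$ are the squared canonical correlations of $U$ and $\xi$ in that solution. Define

$$
\mathsf G_\varepsilon(\Sigma,\Delta):=\sup\Big\{-\frac12\sum_{i=1}^{d_y}\log\big(1-r_i+r_ie^{-2t_i}\big):\ t_i\ge0,\ \sum_it_i\le\Delta\Big\}.
$$

**Theorem 3.1 (Exact worst case).**

*(i) Every $\nu$ as above satisfies $\mathsf I^\varepsilon(\mu,\nu)\le\mathsf G_\varepsilon(\Sigma,\Delta)$.*

*(ii) For every $d_x\ge1$, every positive definite $\Sigma$ and every $\Delta\in[0,\infty)$, equality is attained by some $\nu$ that has these parameters and bounded covariates.*

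Only second moments are assumed in (i). The inequality $1-r+re^{-2t}\ge\max(e^{-2rt},1-r)$ gives a simpler consequence.

**Corollary 3.1.** *In the same setting,*

$$
\mathsf I^\varepsilon(\mu,\nu)\le\min\Big\{\Delta\max_ir_i,\ \tfrac12\log\det(\mathrm{Id}+\Lambda_\varepsilon/\varepsilon)\Big\}.
$$

Thus regularization strictly improves the constant one in (1.2). As $\varepsilon\to0$ we have $\mathsf G_\varepsilon(\Sigma,\Delta)\to\Delta$, which recovers that constant.

## 4. Proofs for Section 2

### 4.1. Preliminary lemmas

**Lemma 4.1.** *Let $\mu_n\to\mu$ and $\nu_n\to\nu$ in the 2-Wasserstein distance, and let $0<\varepsilon_n\to\varepsilon\ge0$. Suppose that $\limsup_n\mathsf T^{\varepsilon_n}(\mu_n,\nu_n)\le\mathsf T^\varepsilon(\mu,\nu)$. Then the corresponding solutions $\pi_n$ are tight, and every weak limit point solves (1.1). If the solution $\pi$ of (1.1) is unique, then $I_\pi(U;X)\le\liminf_n\mathsf I^{\varepsilon_n}(\mu_n,\nu_n)$.*

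*Proof.* Convergence of the marginals gives tightness, as well as uniform integrability of $\|X\|$ and $\|U-Y\|^2$. Along a convergent subsequence, the transport costs therefore converge, and the identities $\mathbb E[\phi(U)X]=0$ pass to the limit for bounded continuous $\phi$. So the limit is feasible. Lower semicontinuity of $I(U;X,Y)$ shows that it is optimal. Lower semicontinuity of $I(U;X)$ gives the last claim. ∎

Fix Borel maps $Q_n:\mathbb R^{d_y}\to\mathbb R^{d_y}$ with finite range that converge to the identity in $L^2(\mu)$.

**Lemma 4.2.** *We have $\limsup_{\varepsilon\to0}\mathsf T^\varepsilon(\mu,\nu)\le\mathsf T^0(\mu,\nu)$, and the unregularized problem has a solution. If $\nu_x$ is absolutely continuous for $\kappa$-a.e. $x$, this solution is unique and*

$$
\mathsf I^0(\mu,\nu)\le\liminf_{\varepsilon\to0}\mathsf I^\varepsilon(\mu,\nu).\tag{4.1}
$$

*Proof.* We use the standard block approximation. Given a feasible $(U,X,Y)$, draw $U_n$ from the law of $U$ given $Q_n(U)$, conditionally independently of $(U,X,Y)$. Then $(U_n,X,Y)$ is feasible, $I(U_n;X,Y)\le H(Q_n(U))<\infty$, and

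$$
\mathbb E\|U_n-U\|^2\le4\,\mathbb E\|Q_n(U)-U\|^2\to0 .
$$

This proves the first claim, and Lemma 4.1 gives existence.

For any unregularized solution, the law of $(U,Y)$ given $X=x$ is an optimal coupling of its two marginals for $\kappa$-a.e. $x$. Otherwise a measurable choice of optimal couplings [Vil09, Corollary 5.22] would lower the cost without changing the laws of $(U,X)$ and $(X,Y)$. If the $\nu_x$ are absolutely continuous, Brenier's theorem shows that $U$ is a function of $(X,Y)$. Applying this to the average of two solutions proves uniqueness. Lemma 4.1 then gives (4.1). ∎

**Lemma 4.3.** *Let $\varepsilon>0$ and $\mu=\sum_{i=1}^N\mu_i\delta_{u_i}$, with distinct $u_i$ and $\mu_i>0$. There are affine functions $\ell_i$ on $\mathbb R^{d_x+d_y}$ such that, under $\pi^\varepsilon$,*

$$
\mathbb P(U=u_i\mid X=x,Y=y)=k_i(x,y):=\frac{\mu_ie^{\ell_i(x,y)}}{\sum_j\mu_je^{\ell_j(x,y)}} .
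$$

*In particular, each $k_i$ is log-concave.*

*Proof.* Put $\ell_i(x,y)=\langle u_i,y\rangle/\varepsilon+a_i+\langle b_i,x\rangle$, with $b_i$ in the linear span of the support of $X$. Consider

$$
F(a,b)=\mathbb E\log\sum_j\mu_je^{\ell_j(X,Y)}-\sum_j\mu_ja_j .
$$

Adding the same pair to every $(a_i,b_i)$ does not change $F$, so we may impose $\sum_i\mu_i(a_i,b_i)=0$. On this subspace,

$$
F(a,b)\ge\mathbb E\max_i(a_i+\langle b_i,X\rangle)-C
$$

for a constant $C$. The expectation on the right is continuous, positively homogeneous and nonnegative. It vanishes only if every $a_i+\langle b_i,X\rangle$ is zero a.s., that is, only at $(a,b)=0$.

Hence $F$ has a minimizer. The first-order conditions read $\mathbb E[k_i(X,Y)]=\mu_i$ and $\mathbb E[Xk_i(X,Y)]=0$. So the $k_i$ define a feasible coupling of the form (2.1), which is optimal by (K3). Finally, $\log k_i$ is an affine function minus a convex one. ∎

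### 4.2. Proof of Proposition 2.1

Set $\Theta=\arcsin X$ if $X>0$, and $\Theta=\arccos(-X)$ if $X<0$. On $(0,\pi/2)$ the two branches have densities $\frac12\cos\theta$ and $\frac12\sin\theta$. The corresponding values of $X$ are $\sin\theta$ and $-\cos\theta$. Hence $\mathbb E[X\mid\Theta]=0$, and $U=1-F_\Theta(\Theta)$ is feasible, where $F_\Theta$ is the distribution function of $\Theta$.

For $t\in(0,1)$, let $\theta=F_\Theta^{-1}(1-t)$. Let $\ell_t$ be the affine function with $\ell_t(-\cos\theta)=-1$ and $\ell_t(\sin\theta)=1$. Then $\{U>t\}=\{Y>\ell_t(X)\}$ a.s. As in [CCG17, Proposition 4.5], we compare level sets. Any feasible $U'$ satisfies

$$
\mathbb E[Y1_{\{U'>t\}}]=\mathbb E[(Y-\ell_t(X))1_{\{U'>t\}}]+(1-t)\ell_t(0),
$$

and this is maximal exactly when $\{U'>t\}=\{U>t\}$ a.s.

Integrating over $t$ shows that $U$ is the unique unregularized solution. It is a nonatomic function of $X$, so $I(U;X)=\infty$. Lemmas 4.1 and 4.2 complete the proof. ∎

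### 4.3. Proof of Theorem 2.1

We may assume that $\mathsf D_w(\nu)<\infty$.

*Step 1.* Suppose that $\varepsilon>0$ and that $\mu$ is finitely supported. Identify $u_i$ with $i$. With $k_i$ from Lemma 4.3, define

$$
s_i(x)=\int k_i(x,y)\,d\nu_x(y),\qquad \rho_i(x)=\int k_i(x,y)\,w(x,y)\,dy .
$$

Prékopa's theorem [Pre73] states that marginals of log-concave functions are log-concave. So each $\rho_i$ is log-concave. The $\rho_i$ are also bounded, and $\sum_i\rho_i(0)=1$.

Apply data processing to the kernel that sends $(x,y)$ to $(i,x)$ with probability $k_i(x,y)$. It gives

$$
\mathsf D_w(\nu)\ge\mathbb E\log\frac{s_U(X)}{\rho_U(X)}=I(U;X)-\mathbb E\log\frac{\rho_U(X)}{\mu_U}.
$$

In particular, $\rho_U(X)>0$ a.s. Since $\mathbb E[X\mid U=i]=0$, Jensen's inequality on the convex set $\{\rho_i>0\}$ yields

$$
\mathbb E[\log\rho_i(X)\mid U=i]\le\log\rho_i(0).
$$

A second application of Jensen's inequality gives

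$$
\mathbb E\log\frac{\rho_U(X)}{\mu_U}\le\sum_i\mu_i\log\frac{\rho_i(0)}{\mu_i}\le\log\sum_i\rho_i(0)=0 .
$$

*Step 2.* Let $\varepsilon>0$ and let $\mu$ be arbitrary. Take $(U,X,Y)\sim\pi^\varepsilon$, and let $\mu_n$ be the law of $Q_n(U)$. The triple $(Q_n(U),X,Y)$ is feasible for $(\mu_n,\nu)$. Its transport cost converges to that of $\pi^\varepsilon$, and $I(Q_n(U);X,Y)\le I(U;X,Y)$. So Lemma 4.1 applies, and Step 1 passes to the limit. The case $\varepsilon=0$ follows from (4.1). ∎

### 4.4. Proof of Theorem 2.2

If the hypothesis holds for one $\varepsilon>0$, then rescaling $\mu$ gives it for all $\varepsilon>0$, and (4.1) gives it for $\varepsilon=0$. So assume $\varepsilon=0$.

Fix $\delta>0$ and let $F(y)=q\big(y+(-\delta,\delta)^{d_y}\big)$. Choose $y_0,v$ with $F(y_0\pm v)>0$. For $u\in\{0,\pm e_1,\dots,\pm e_{d_y}\}$, set

$$
\ell_u(x,y)=\langle u,y-y_0-xv\rangle-\delta\|u\| .
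$$

Let $C_u(x)$ be the set of $y$ at which $\ell_u(x,y)$ is strictly larger than all the others. For each $x$, these cells partition $\mathbb R^{d_y}$ up to a null set, and $q(C_0(x))=F(y_0+xv)$. Define

$$
t_0=\sqrt{F(y_0-v)F(y_0+v)},\qquad t_u=q(C_u(0))\ \ (u\ne0),\qquad T=\sum_ut_u=1-F(y_0)+t_0 .
$$

Draw $U$ with probabilities $\mu(u)=t_u/T$. Let $X$ be a symmetric sign if $U=0$, and let $X=0$ otherwise. Draw $Y$ from $q$ conditioned on $C_U(X)$, and let $\nu$ be the law of $(X,Y)$.

This coupling is feasible. On the feasible set, $\mathbb E\,\ell_U(X,Y)$ differs from $\mathbb E\langle U,Y\rangle$ by a constant, and our coupling maximizes $\ell_U(X,Y)$ pointwise. It is therefore the solution.

On $C_u(x)$, the density of $\nu_x$ with respect to $q$ is $\mathbb P(U=u\mid X=x)/q(C_u(x))$. Consequently,

$$
\mathsf I^0(\mu,\nu)-\mathsf{KL}(\nu\,\|\,\kappa\otimes q)=\mathbb E\log\frac{q(C_U(X))}{\mu(U)}=\log T .
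$$

The hypothesis gives $T\le1$, that is, $F(y_0)^2\ge F(y_0-v)F(y_0+v)$. This is trivial when the right-hand side vanishes. Since $F$ is continuous, it is log-concave.

By Lebesgue's differentiation theorem, $q$ agrees a.e. with the lower limit of $(2\delta)^{-d_y}F$ along $\delta=1/n$. That lower limit is log-concave. ∎

### 4.5. Proof of Theorem 2.3

*Step 1 (upper bound).* Let $p$ be a bounded log-concave density of $Z=(X,Y)$, and let $p_X$ be its $x$-marginal. The entropies of $Z$ and $X$ are finite, $p_X$ is bounded and log-concave, and $p_X(0)>0$. For $\delta\in(0,1]$, define the log-concave function

$$
w_\delta(z)=\exp\mathbb E\log p\big((1-\delta)Z+\delta z\big).
$$

Concavity gives $\log w_\delta(z)\ge-(1-\delta)\mathsf h(Z)+\delta\log p(z)$. Hence $\int w_\delta(0,y)\,dy>0$ and

$$
\mathbb E\log w_\delta(Z)\ge-\mathsf h(Z).\tag{4.2}
$$

The continuous form of Hölder's inequality, $\int\exp\mathbb E\log f\le\exp\mathbb E\log\int f$ for a random function $f\ge0$, gives

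$$
\int w_\delta(x,y)\,dy\le\delta^{-d_y}\exp\mathbb E\log p_X\big((1-\delta)X+\delta x\big).\tag{4.3}
$$

The right-hand side is bounded in $x$.

The function $\phi(s)=\mathbb E\log p_X(sX)$ is finite and concave on $[0,1]$, with $\phi(1)=-\mathsf h(X)$. Since $s^{d_x}p_X(s\,\cdot)$ is a probability density, $\phi(s)-\phi(1)\le-d_x\log s$. Letting $s\uparrow1$ shows that the left derivative of $\phi$ at $1$ is at least $-d_x$. By concavity,

$$
\phi(1-\delta)\le-\mathsf h(X)+d_x\delta .
$$

Apply Theorem 2.1 to $w=w_\delta/\int w_\delta(0,y)\,dy$. By (4.2) and (4.3),

$$
\mathsf I^\varepsilon\le-\mathsf h(Y\mid X)+\mathsf h(Z)+d_y\log\tfrac1\delta-\mathsf h(X)+d_x\delta=d_x\delta+d_y\log\tfrac1\delta .
$$

The choice $\delta=m/d_x$ gives the upper bound.

*Step 2 (lower bound).* Put $k=\lfloor d_x/m\rfloor$, and let $E_0,\dots,E_k$ be independent standard exponential variables. The pair

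$$
X'=(E_i-E_0)_{i=1}^k,\qquad Y'=\sum_{i=0}^kE_i
$$

has a log-concave density, and $\mathbb E[X'\mid Y']=0$ by exchangeability.

The variable $(k+1)\min_iE_i$ is standard exponential and independent of $X'$. It differs from $Y'$ by a function of $X'$, so $\mathsf h(Y'\mid X')=1$. The entropy power inequality [DCT91] gives $\mathsf h(Y')\ge1+\frac12\log(k+1)$. Thus $I(X';Y')\ge\frac12\log(k+1)$.

Take $m$ independent copies of $(X',Y')$, and fill the remaining coordinates of $X$ and $Y$ with independent standard Gaussians. By (2.2), $\mathsf I^0\ge\frac m2\log(k+1)$. For $\varepsilon>0$, replace $Y$ by $tY$, let $t\to\infty$ and use (4.1). ∎

### 4.6. Proof of Theorem 2.4

Suppose first that $\xi=Y-B^\top X$ is independent of $X$. Starting from $\pi^\varepsilon$, keep the joint law of $(U,\xi)$ and redraw $X$ independently of this pair. The new coupling is feasible and has the same transport cost. Its information term is $I(U;\xi)$, which is no larger than before. By (K1) it equals $\pi^\varepsilon$, so $\mathsf I^\varepsilon=0$.

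Conversely, suppose that $U$ and $X$ are independent under $\pi^\varepsilon$. By rescaling, assume $\varepsilon=1$. Condition 2 implies that $\mathbb E[XX^\top]$ is invertible, so (K2) applies.

*Step 1 (Laplace transforms).* The second marginal of $\pi^\varepsilon$ is $\nu$, so

$$
e^{\psi(x,y)}=\int e^{\langle u,y\rangle-\varphi(u)-\langle b(u),x\rangle}\,d\mu(u)\qquad\nu\text{-a.e.}
$$

Restricting the integral to a set of positive measure on which $u$, $\varphi$ and $b$ are bounded gives $\psi(x,y)\ge-C(1+\|x\|+\|y\|)$. By Condition 3, for $\kappa$-a.e. $x$ the function

$$
L_x(\zeta)=\int e^{\langle\zeta,y\rangle-\psi(x,y)}\,d\nu_x(y)
$$

is entire on $\mathbb C^{d_y}$ and satisfies $\log|L_x(\zeta)|\le\|\zeta\|^2/(4t)+C_{x,t}$ for every $t>0$. On $\mathbb R^{d_y}$, the function $K_x=\log L_x$ is real analytic and convex. Hence $K_x(u)=o(\|u\|^2)$ as $\|u\|\to\infty$.

By (2.1), independence means that $K_x(u)=\varphi(u)+\langle b(u),x\rangle$ for $\mu\otimes\kappa$-a.e. $(u,x)$. Let $D$ be a set of full $\kappa$-measure on which the properties above hold and this identity holds for $\mu$-a.e. $u$. Choose affinely independent $x_0,\dots,x_{d_x}\in D$, with barycentric coordinates $\alpha_j(x)$. Then

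$$
K_x=\sum_j\alpha_j(x)K_{x_j},\qquad x\in D.\tag{4.4}
$$

This holds $\mu$-a.e., and therefore everywhere by analyticity and Condition 1.

*Step 2 (zeros).* Fix $v\in\mathbb R^{d_y}$ and put $F_x(s)=L_x(sv)$ for $s\in\mathbb C$. By (4.4),

$$
F_x'/F_x=\sum_j\alpha_j(x)\,F_{x_j}'/F_{x_j}
$$

on $\mathbb R$, and hence as meromorphic functions on $\mathbb C$. Let $n_x(s)$ be the multiplicity of $s$ as a zero of $F_x$. Taking residues gives $n_x(s)=\sum_j\alpha_j(x)n_{x_j}(s)$.

The right-hand side is affine in $x$ and integer-valued on $D$. By Condition 2 it is constant. So all the $F_x$, $x\in D$, have the same zeros with the same multiplicities.

These functions have order at most two. Hadamard's factorization theorem gives $F_x=e^{P_x}F_{x_0}$ for a polynomial $P_x$ of degree at most two. For real $s$,

$$
\operatorname{Re}P_x(s)=K_x(sv)-K_{x_0}(sv)=o(s^2),
$$

so this expression is affine in $s$.

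*Step 3 (conclusion).* The smooth function $K_x-K_{x_0}$ is affine on each line through the origin, and so it is affine. By (4.4), its gradient equals $B^\top(x-x_0)$ for a fixed matrix $B$. Given $(U,X)=(u,x)$, the cumulant generating function of $\xi=Y-B^\top X$ at $v$ is therefore

$$
K_x(u+v)-K_x(u)-\langle B^\top x,v\rangle=K_{x_0}(u+v)-K_{x_0}(u)-\langle B^\top x_0,v\rangle .
$$

This does not depend on $x$. Since $U$ is independent of $X$, so is $\xi$. ∎

## 5. Proofs for Section 3

Replacing $Y$ by the residual, we assume that $\mathbb E[Y]=0$, $\mathrm{Cov}(Y)=\Sigma$ and $\Delta=\mathsf{KL}(\nu\|\kappa\otimes\mathcal N(0,\Sigma))$. The proof of (i) uses only these three properties. In particular, it does not require $X$ and $Y$ to be uncorrelated.

After rotating $U$ and $Y$ together, $\Sigma$ is diagonal. Put

$$
A_\varepsilon:=\mathrm{Id}+\Lambda_\varepsilon/\varepsilon=\mathrm{diag}(a_i),\qquad\text{so that}\qquad r_i=1-1/a_i,\qquad\Sigma=\varepsilon^2A_\varepsilon(A_\varepsilon-\mathrm{Id}).
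$$

We use Stam's inequality [Sta59, DCT91] in matrix form. A smooth positive density $p$ on $\mathbb R^{d}$, with finite second moment and finite Fisher information matrix $J(p)$, satisfies

$$
\mathsf h(p)\ge\tfrac d2\log(2\pi e)-\tfrac12\log\det J(p).
$$

### 5.1. The score of the rank

**Lemma 5.1.** *Suppose that $X$ is bounded and $\mathbb E[XX^\top]$ is invertible. Then $\varphi$ and $b$ in (2.1) have smooth versions. Under $\pi^\varepsilon$, the vector*

$$
\eta:=Y/\varepsilon-\nabla\varphi(U)-Db(U)^\top X
$$

*is square integrable, and the following hold.*

*(i) $\mathbb E[\eta\mid U]=0$.*

*(ii) The conditional laws of $U$ given $(X,Y)$ and given $X$ have smooth positive densities. Their scores are $\eta-U$ and $\mathbb E[\eta\mid U,X]-U$, respectively.*

*(iii) The matrix $M:=\mathbb E[\eta\eta^\top]$ satisfies $\mathrm{Id}+M\preceq A_\varepsilon$.*

*Proof.* For smoothness we adapt the argument of [KW26a, Theorem 2.2] to unbounded $U$ and $Y$. Define

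$$
\mathcal A(\theta,u)=\log\int e^{\langle u,y\rangle/\varepsilon-\langle\theta,x\rangle-\psi(x,y)}\,d\nu(x,y).
$$

For a.e. $u$, $\mathcal A(b(u),u)=\varphi(u)$ is finite. Since $X$ is bounded, $\mathcal A(\cdot,u)$ is then finite everywhere. The set $\{\mathcal A<\infty\}$ is thus convex and of full Lebesgue measure, so it is the whole space. Hence $\mathcal A$ is smooth, and we may differentiate under the integral sign.

For $v\neq0$, the variable $\langle v,X\rangle$ takes both signs with positive probability. So $\mathcal A(\cdot,u)$ has a positive definite Hessian and tends to infinity along every ray. It has a unique critical point, which is smooth in $u$ by the implicit function theorem. The constraint $\mathbb E[X\mid U]=0$ says that this point equals $b(u)$ for a.e. $u$. We take it as the version of $b$, and set $\varphi(u)=\mathcal A(b(u),u)$.

Let $k$ be the right-hand side of (2.1). For every $u$ we now have $\int k\,d\nu=1$ and $\int xk\,d\nu=0$. Differentiating in $u$ gives

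$$
\mathbb E[\eta\mid U]=0,\qquad\mathbb E[\eta X^\top\mid U]=0 .
$$

This proves (i). Given $U$, the difference $\eta-Y/\varepsilon$ is affine in $X$. Therefore $\mathbb E[\eta Y^\top\mid U]=\varepsilon\,\mathbb E[\eta\eta^\top\mid U]$. By Cauchy–Schwarz, $\mathbb E\|\eta\|^2\le\mathbb E\|Y\|^2/\varepsilon^2$, and so $\mathbb E[\eta Y^\top]=\varepsilon M$.

Let $\gamma$ be the standard Gaussian density. The two densities in (ii) are $\gamma(u)k(u,x,y)$ and $\gamma(u)\int k(u,x,y)\,d\nu_x(y)$. For $\kappa$-a.e. $x$, the Laplace transform appearing in the second is finite at all rational $u$, and hence everywhere. Differentiation gives (ii).

For $\nu$-a.e. $(x,y)$, the first density has an integrable gradient, whose integral must vanish. Thus $\mathbb E[\eta-U\mid X,Y]=0$, and

$$
\mathbb E[UY^\top]=\mathbb E[\eta Y^\top]=\varepsilon M .
$$

Since $U$ and $\eta$ are uncorrelated,

$$
0\preceq\mathrm{Cov}(Y-\varepsilon MU-\varepsilon\eta)=\Sigma-\varepsilon^2M^2-\varepsilon^2M .
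$$

This says that $(\varepsilon M+\frac\varepsilon2\mathrm{Id})^2\preceq\Sigma+\frac{\varepsilon^2}4\mathrm{Id}$. The matrix square root is monotone, so $\varepsilon M\preceq\Lambda_\varepsilon$, which is (iii). ∎

### 5.2. Proof of Theorem 3.1 (i)

*Step 1 (two matrix inequalities).* Suppose that $X$ is bounded. If $X=0$ there is nothing to prove. Otherwise, by restricting to the span of its support, we may assume that $\mathbb E[XX^\top]$ is invertible.

Write $\mathsf I=I(U;X)$ and $\bar\eta=\mathbb E[\eta\mid U,X]$. By Lemma 5.1, the mean Fisher information matrices of $U$ given $(X,Y)$ and given $X$ are

$$
A=\mathrm{Id}+M\preceq A_\varepsilon,\qquad J=\mathrm{Id}+\mathbb E[\bar\eta\bar\eta^\top]\succeq\mathrm{Id}.
$$

Stam's inequality and the concavity of $\log\det$ give

$$
I(U;X,Y)\le\tfrac12\log\det A_\varepsilon,\qquad\mathsf I\le\tfrac12\log\det J.\tag{5.1}
$$

If $\Delta=\infty$, the first inequality suffices, because $\mathsf G_\varepsilon(\Sigma,\infty)=\frac12\log\det A_\varepsilon$. So assume $\Delta<\infty$.

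Since $Y-\mathbb E[Y\mid U,X]=\varepsilon(\eta-\bar\eta)$, we have

$$
\mathbb E\,\mathrm{Cov}(Y\mid U,X)=\varepsilon^2(A-J)\preceq\varepsilon^2(A_\varepsilon-J).
$$

The entropy $\mathsf h(Y\mid U,X)=\mathsf h(Y\mid X)-I(U;Y\mid X)$ is finite. The Gaussian maximum entropy bound therefore shows that $A_\varepsilon-J$ is positive definite and that

$$
\mathsf h(Y\mid U,X)\le\tfrac12\log\det\big(2\pi e\,\varepsilon^2(A_\varepsilon-J)\big).
$$

The chain rule gives $\mathsf I=I(U;X,Y)-\mathsf h(Y\mid X)+\mathsf h(Y\mid U,X)$. Substituting the last bound, (5.1) and $\Sigma=\varepsilon^2A_\varepsilon(A_\varepsilon-\mathrm{Id})$, we obtain

$$
\mathsf I\le\Delta+\frac12\log\frac{\det(A_\varepsilon-J)}{\det(A_\varepsilon-\mathrm{Id})}.\tag{5.2}
$$

*Step 2 (eliminating $J$).* We have $1\le J_{ii}<a_i$. Hadamard's determinant inequality, applied to (5.1) and (5.2), gives

$$
\mathsf I\le\frac12\sum_i\log J_{ii},\qquad\mathsf I\le\Delta+\frac12\sum_i\log\frac{a_i-J_{ii}}{a_i-1}.
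$$

By the first inequality, we can choose $j_i\in[1,J_{ii}]$ with $\frac12\sum_i\log j_i=\mathsf I$. The second remains true with $j_i$ in place of $J_{ii}$. Hence the numbers

$$
t_i=\frac12\log\frac{j_i(a_i-1)}{a_i-j_i}\ge0
$$

satisfy $\sum_it_i\le\Delta$. Moreover,

$$
1-r_i+r_ie^{-2t_i}=\frac1{a_i}+\frac{a_i-j_i}{a_ij_i}=\frac1{j_i}.
$$

Therefore $\mathsf I\le\mathsf G_\varepsilon(\Sigma,\Delta)$.

*Step 3 (unbounded covariates).* Truncation alone would violate the constraint, so we add a correction of small entropy. Let $(U,X,Y)\sim\pi^\varepsilon$ and put

$$
m_n(U)=\mathbb E[X1_{\{\|X\|\le n\}}\mid U],
$$

which tends to zero in $L^1$. Given $(U,X,Y)$, draw $S_n\in\{0,\pm e_1,\dots,\pm e_{d_x}\}$ with probabilities proportional to the following weights: $1$ for $0$, the negative part of $m_{n,j}(U)$ for $e_j$, and its positive part for $-e_j$. Define

$$
X_n=X1_{\{\|X\|\le n,\ S_n=0\}}+S_n .
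$$

Then $X_n$ is bounded and $\mathbb E[X_n\mid U]=0$. Since $\mathbb P(S_n\ne0)\to0$, we have $X_n\to X$ in $L^2$ and $H(S_n)\to0$. As $X_n$ is a function of $(X,S_n)$,

$$
I(U;X_n,Y)\le I(U;X,Y)+H(S_n),\qquad I(X_n;Y)\le I(X;Y)+H(S_n).
$$

Let $\nu_n$ be the law of $(X_n,Y)$. The first inequality shows that Lemma 4.1 applies to $(\mu,\nu_n)$. Since $\Delta=I(X;Y)+\mathsf{KL}(\mathrm{Law}(Y)\|\mathcal N(0,\Sigma))$, the second shows that the corresponding quantity for $\nu_n$ is at most $\Delta+H(S_n)$. The function $\mathsf G_\varepsilon(\Sigma,\cdot)$ is nondecreasing and continuous, so

$$
\mathsf I^\varepsilon(\mu,\nu)\le\liminf_n\mathsf G_\varepsilon\big(\Sigma,\Delta+H(S_n)\big)=\mathsf G_\varepsilon(\Sigma,\Delta).\qquad∎
$$

### 5.3. Proof of Theorem 3.1 (ii)

Choose $t_i\ge0$ that attain $\mathsf G_\varepsilon(\Sigma,\Delta)$. By monotonicity, $\sum_it_i=\Delta$. Let $U,G,G'$ be independent standard Gaussian vectors in $\mathbb R^{d_y}$, and let $\zeta$ be an independent symmetric sign. Set

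$$
Y_i=\lambda_iU_i+\sqrt{\varepsilon\lambda_i}\,G_i,\qquad V_i=\sqrt{1-e^{-2t_i}}\,\frac{Y_i}{\sqrt{\Sigma_{ii}}}+e^{-t_i}G_i',\qquad X=\zeta\,\iota(V).
$$

Here $\iota:\mathbb R^{d_y}\to(0,1)^{d_x}$ is any Borel injection. When $d_x=d_y$, one may take the coordinatewise normal distribution function.

The random sign gives $\mathbb E[X\mid U,Y]=0$. So the coupling is feasible, and $Y\sim\mathcal N(0,\Sigma)$ is its own least squares residual.

The variables $U$ and $X$ are conditionally independent given $Y$. Hence the density of the coupling with respect to $\mu\otimes\nu$ equals that of $(U,Y)$ with respect to the product of its marginals. It has the form (2.1) with $b=0$ and quadratic $\varphi,\psi$. By (K3), the coupling is optimal.

Finally, $X$ and $(\zeta,V)$ determine each other. The squared correlation of $V_i$ with $Y_i$ is $1-e^{-2t_i}$, and with $U_i$ it is $r_i(1-e^{-2t_i})$. Therefore

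$$
\mathsf{KL}\big(\nu\,\|\,\kappa\otimes\mathcal N(0,\Sigma)\big)=I(Y;V)=\sum_it_i=\Delta,
$$

$$
I(U;X)=I(U;V)=-\frac12\sum_i\log\big(1-r_i+r_ie^{-2t_i}\big)=\mathsf G_\varepsilon(\Sigma,\Delta).\qquad∎
$$
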